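\documentclass[a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,lmodern}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\operatorname{top}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{plain}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Short Answers to Real Questions\\ with Fixed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual substitution describes solutions of existential real problems by root
expressions with nested infinitesimals $\eps_1\gg\dots\gg\eps_n$. We ask how
small these have to be. Fix the parameters, and assume $N$ variables and degree
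at most $d\geq2$ in both the formula and the answer. We show that, for some
$\eta>0$, the answer is correct for all positive real values with
$\eps_1\leq\eta$ and $\eps_i\leq\eta\eps_{i-1}^{a_i}$, where the \emph{product}
of the exponents $a_i$ is $d^{O(N)}$. General methods give this bound for each
exponent separately. For integer coefficients of bit size $\tau$ we obtain
standard values of bit size $\tau d^{O(N)}$, and a correctness test for answers
whose running time has the factor $d^{O(N)}$ in place of $d^{O(nN)}$. The size
bounds are optimal up to the constant in the exponent. In contrast, fixing the
infinitesimals one at a time, and accepting the value $1$ whenever possible, can
produce $d^{\Omega(N^2)}$ bits.
\end{abstract}

\section{Introduction}
Extended quantifier elimination by virtual substitution
\citep{LW93,W97} returns sample values for existentially quantified real
variables. In the presence of strict inequalities these answers contain
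infinitesimal and infinite symbols, each on a scale of its own. \citet{KSD15}
showed how to replace the symbols by real numbers once the parameters are fixed.
Their procedure treats one symbol at a time and keeps the answer correct after
every step. They give no bound on the numbers that come out. We ask how far apart
the $n$ scales of an answer really have to be.

Let $N$ be the number of variables, and let $d\geq2$ bound the degrees in the
formula and in the answer before back-substitution. The best bounds that we know
come from general quantifier elimination \citep{BPR06}. They allow each
infinitesimal to be a power of the previous one with exponent $d^{O(N)}$. These
exponents multiply, so that $d^{O(nN)}$ appears both in the size of the values
and in the time needed to check an answer. Effective \L ojasiewicz inequalities
\citep{S91,K99} likewise control one exponent at a time. The removal of
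infinitesimals also occurs in complexity theory \citep{BC09,SS24,M26}, where a
polynomial loss in the exponent does no harm. Sample point algorithms
\citep{BPR06} do find some solution of size singly exponential in $N$. A single
solution, however, neither certifies a given nonstandard answer nor tells which
values its symbols may take.

We prove that for fixed parameters the product of all the exponents can be taken
to be $d^{O(N)}$. Thus all scales together cost no more, up to the constant in
the exponent, than a single one may. The proof expands the answer into
fractional power series supported in a cone, as in \citet{McD95} and
\citet{GP00}. It then bounds determinants formed from that cone by one B\'ezout
number. The combination of a gradient with B\'ezout's inequality is borrowed from
\citet{BS83}. For linear computations, determinant bounds of this kind go back to
\citet{Mo73}.

Section~\ref{SE:sectors} makes the question precise. Section~\ref{SE:cone}
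constructs the cone, and Section~\ref{SE:main} proves the main theorem, for
triangular systems of any degree. Section~\ref{SE:alg} derives the algorithm.
Section~\ref{SE:lower} shows that our size bounds are optimal, and that a
quadratic exponent returns when the symbols are fixed eagerly or the parameters
are left free. Section~\ref{SE:concl} lists open questions.

\section{The Concept of Sectors}\label{SE:sectors}
For $0\neq\beta\in\Q^n$ let $\tp(\beta)$ be the position of its last nonzero
entry. We order $\Q^n$ lexicographically: $\beta>0$ if that entry is positive.
Let $\F$ be the field of series $\sum_\beta c_\beta\eps^\beta$ with real
coefficients and well-ordered support in $\Q^n$. The sign of a series is the sign
of the coefficient at its least exponent. The field $\F$ is real closed, and
$\eps_i$ is a positive infinitesimal over the real closure of
$\R(\eps_1,\dots,\eps_{i-1})$. We write $\eps=(\eps_1,\dots,\eps_n)$ and assume
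$n\geq1$.

Let $\psi(x_1,\dots,x_N)$ be an $\land$-$\lor$-combination of polynomial
constraints. Fixed parameter values are regarded as coefficients. A \emph{row} is
a sequence of assignments to $x_1,\dots,x_N$, where the term assigned to $x_j$
has one of the following forms:
\begin{enumerate}[(a)]
\item $(g_1+g_2\sqrt{g_3})/g_4$ with $g_1,\dots,g_4\in\R[x_1,\dots,x_{j-1}]$,
  with the guard $g_3\geq0\land g_4\neq0$;
\item a term as in (a) plus or minus $\eps_i$, with the same guard;
\item $\pm1/\eps_i$, which stands for $\pm\infty$, with the guard ``true'';
\item $\sqrt[\ell]{x_{j-1}}$, with the guard $x_{j-1}\geq0$ for even $\ell$ and
  ``true'' for odd $\ell$.
\end{enumerate}
Each symbol $\eps_i$ is used once, in increasing order of $i$, so that $n\leq N$.
These are the forms admitted by \citet[Corollary~7]{KSD15}, except that we number
the variables from the outermost quantifier inwards. Throughout, $d\geq2$ is an
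integer bounding the indices $\ell$ and the total degrees of all polynomials in
$\psi$ and in the row. The degrees in a row can be larger than those in $\psi$.

A row can be evaluated from left to right with any positive $t\in\F^n$ in place
of $\eps$, as long as the guards hold. It is \emph{valid at $t$} if all guards
hold and the resulting values satisfy $\psi$. It is a \emph{nonstandard answer}
if it is valid at $\eps$. By the semantics of virtual substitution \citep{W97},
this is what a pre-EQR with condition ``true'' asserts in \citet{KSD15}.

For positive integers $a=(a_2,\dots,a_n)$ and real $\eta>0$ we define the
\emph{sector}
\[
  \Sigma(a,\eta)=\{\,t\in\R^n\mid 0<t_1\leq\eta,\
  0<t_i\leq\eta\,t_{i-1}^{a_i}\text{ for }i=2,\dots,n\,\}.
\]
Its \emph{cost} is $a_2\cdots a_n$. In the coordinates $\delta_1=t_1$,
$\delta_i=t_i/t_{i-1}^{a_i}$ it is the cube $\mathopen]0,\eta]^n$. So a row that
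is valid on a sector can be rewritten with symbols $\delta_i$ whose values may be
chosen independently, in any order.

The running example of \citet{KSD15} is the row $x=-\eps_1$, $y=x-\eps_2$ for
\[
  -2y+3x^2+4x<0\ \land\ x>y>-2 .
\]
At $t$ the first constraint reads $3t_1^2-2t_1+2t_2<0$. The row is invalid for
$t_1=t_2$, but it is valid on the sector with $a_2=1$ and $\eta=\frac14$. That
sector contains the values $(\frac1{32},\frac1{256})$ found in their paper.

In general, eliminating $x_1,\dots,x_N$ from the statement ``the row is valid at
$t$'' gives polynomials in $t$ of degree at most $\Delta=d^{O(N)}$. If all $a_i$
equal $\Delta+1$ and $\eta$ is small, then each of them has on $\Sigma(a,\eta)$
the sign of its lexicographically least term. This gives cost $d^{O(nN)}$, which
is the bound we are going to improve.

\section{Expansion of Answers in a Cone}\label{SE:cone}
We work in a setting that also covers roots of higher degree, as used by
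\citet{KS15}. Let $T=(T_1,\dots,T_n)$ and $Y=(Y_1,\dots,Y_M)$ be indeterminates.
A tuple $y\in\F^M$ is \emph{triangular of degree $d$} if for each $j$ there is
$F_j\in\R[T,Y_1,\dots,Y_j]$ of total degree at most $d$ such that
$F_j(\eps,y_1,\dots,y_{j-1},Y_j)$ is a nonzero polynomial with root $y_j$. Until
the end of the proof of Theorem~\ref{TH:main} we fix such a tuple, and a finite
set $\mathcal P\subseteq\R[T,Y]$ of polynomials of degree at most $d$.

\begin{lemma}[Simple Roots]\label{LE:simple}
For each $j$ there is $G_j\in\R[T,Y_1,\dots,Y_{j-1}][Y_j]$, of degree at most $d$
in $Y_j$ and with coefficients of degree at most $2d^2$, such that
$G_j(\eps,y)=0$ while neither its leading coefficient nor its discriminant
vanishes at $(\eps,y)$.
\end{lemma}
\begin{proof}
Let $F=F_j(\eps,y_1,\dots,y_{j-1},Y_j)$ have $l\leq d$ distinct roots in an
algebraic closure. The reduced denominator of $F'/F$ is the squarefree part of
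$F$. Hence the linear system $GF'=\widetilde GF$, with $\deg G\leq l$ and
$\deg\widetilde G<l$, has a one-dimensional solution space, in which $G$ ranges
over the scalar multiples of that squarefree part. There are $2l+1$ unknowns. By
Cramer's rule a nonzero solution is given by minors of order $2l$ of a matrix
whose entries are integer multiples of coefficients of $F$. The same minors,
formed from the coefficients of $F_j$, define $G_j$.
\end{proof}

Take the members of $\mathcal P$, all $Y_j$, all $1+T_i$, and the leading
coefficients and discriminants of all $G_j$. Let $\mathcal Q$ consist of those
among them that do not vanish at $(\eps,y)$. The members of $\mathcal Q$ and the
$G_j$ have degree less than $4d^3\leq d^5$. For $P\in\mathcal Q$ we split off the
least term:
\begin{equation}\label{EQ:unit}
  P(\eps,y)=c_P\,\eps^{\alpha_P}U_P,\qquad
  U_P=1+\text{terms with positive exponents}.
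\end{equation}
Let $S$ be the union of the supports of the series $\log U_P$ for
$P\in\mathcal Q$. Because of $1+T_i$, it contains the unit vectors
$e_1,\dots,e_n$.

Consider a cone $\Gamma\subseteq\R^n$ generated by finitely many
lexicographically positive rational vectors, including the $e_i$. Let $A(\Gamma)$
be the ring of complex series with support in $\Gamma\cap\frac1q\Z^n$ for some
$q$. Each of these monoids is finitely generated. Hence it is well-ordered under
every group order in which its nonzero elements are positive. Since $\Gamma$ has
interior points, the products $\eps^\alpha f$ with $\alpha\in\Q^n$ and
$f\in A(\Gamma)$ form a ring $L(\Gamma)$.

We use the toric Abhyankar--Jung theorem of \citet{GP00}, in the formal version
of \citet[Theorem~6.2]{PR12}: \emph{if the non-leading coefficients of a monic
polynomial over $A(\Gamma)$ have no constant term, and its discriminant is a
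monomial times a unit, then all its roots lie in $A(\Gamma)$.}

\begin{lemma}[The Cone of an Answer]\label{LE:cone}
The cone $\Gamma$ generated by $S$ is generated by a finite set $B$ with
$\{e_1,\dots,e_n\}\subseteq B\subseteq S$. All $U_P$ lie in $A(\Gamma)$, and all
$y_j$ lie in $L(\Gamma)$.
\end{lemma}
\begin{proof}
Put $\mathcal Q_j=\mathcal Q\cap\R[T,Y_1,\dots,Y_j]$, and let $\Gamma_j$ be
generated by the supports of the $U_P$ with $P\in\mathcal Q_j$. We show by
induction that $\Gamma_j$ is finitely generated and that these $U_P$ lie in
$A(\Gamma_j)$. For $j=0$ the supports are finite.

Assume the claim for $j-1$. Then $y_1,\dots,y_{j-1}\in L(\Gamma_{j-1})$. So
$G_j(\eps,y_1,\dots,y_{j-1},Y_j)$ has coefficients in that ring, and its leading
coefficient and discriminant are monomials times units of $A(\Gamma_{j-1})$.
Divide by the leading coefficient, and multiply the roots by a monomial whose
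exponent lies sufficiently deep inside $\Gamma_{j-1}$. The resulting polynomial
satisfies the hypotheses of the Abhyankar--Jung theorem. Hence
$y_j\in L(\Gamma_{j-1})$.

Consequently $U_P\in L(\Gamma_{j-1})$ for all $P\in\mathcal Q_j$, and the support
of $U_P$ lies in a translate of a finitely generated submonoid of $\Gamma_{j-1}$.
By Dickson's lemma it is covered by finitely many sets $\gamma+\Gamma_{j-1}$ with
$\gamma$ in the support itself. These $\gamma$, together with $\Gamma_{j-1}$,
generate $\Gamma_j$. This completes the induction.

The series for $\log$ and $\exp$ show that the supports of $U_P$ and $\log U_P$
generate the same monoid. Thus $\Gamma=\Gamma_M$, and each of its finitely many
generators is a finite sum of elements of $S$.
\end{proof}

Let $C=\{\,w\in\R^n\mid\langle w,\beta\rangle\geq0\text{ for all }\beta\in B\,\}$
be the dual cone of $\Gamma$. Sorting its inequalities by $\tp(\beta)$, we see
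that $w\in C$ if and only if $w_i\geq\varphi_i(w_1,\dots,w_{i-1})$ for all $i$,
where
\begin{equation}\label{EQ:phi}
  \varphi_i(w_1,\dots,w_{i-1})=
  \max\Bigl\{-\sum_{j<i}\frac{\beta_j}{\beta_i}\,w_j\Bigm|
  \beta\in B,\ \tp(\beta)=i\Bigr\}.
\end{equation}
The $\varphi_i$ are continuous and positively homogeneous. They are nonnegative
because $e_i\in B$. Define nonnegative vectors $\rho^1,\dots,\rho^n\in C$ by
\[
  \rho^j_i=0\quad(i<j),\qquad \rho^j_j=1,\qquad
  \rho^j_i=\varphi_i(\rho^j_1,\dots,\rho^j_{i-1})\quad(i>j).
\]
Informally, $\rho^j_i$ is the power of $\eps_j$ below which $\eps_i$ has to stay
when the symbols before $\eps_j$ are constants and those in between are as large
as possible.

\section{Bounding the Product of the Exponents}\label{SE:main}
Put $K=\R(\eps,y)$ and $H=d^{10(n+M)}$. The derivations
$\theta_i=\eps_i\,\partial/\partial\eps_i$ act on series termwise. They preserve
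$K$, since $K$ is algebraic over $\R(\eps)$.

\begin{lemma}[Degree of a Logarithmic Gradient]\label{LE:bezout}
Let $P_1,\dots,P_k\in\mathcal Q$ with $k\leq n$, let $\lambda\in\R^k$, and put
$\Phi=\sum_l\lambda_l\log U_{P_l}$. Then all $\theta_i\Phi$ lie in $K$. If
$h_1,\dots,h_n$ are chosen among
$\eps_1,\dots,\eps_n,\theta_1\Phi,\dots,\theta_n\Phi$ and are algebraically
independent over $\R$, then $[K:\R(h)]\leq H$.
\end{lemma}
\begin{proof}
All polynomials below are evaluated at $(\eps,y)$. By Lemma~\ref{LE:simple} the
matrix $(\partial G_r/\partial Y_j)$ is triangular with nonzero diagonal. Hence
there are unique $z\in K^k$ and $\mu\in K^M$ such that, for all $j$ and $l$,
\begin{equation}\label{EQ:system}
  G_j=0,\qquad z_lP_l=1,\qquad
  \sum_{s=1}^k\lambda_sz_s\frac{\partial P_s}{\partial Y_j}
  =\sum_{r=1}^M\mu_r\frac{\partial G_r}{\partial Y_j}.
\end{equation}
By \eqref{EQ:unit}, $\theta_i\Phi$ differs from
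$\sum_l\lambda_lz_l\,\theta_i(P_l(\eps,y))$ by a real constant. The chain rule
and $\theta_i(G_r(\eps,y))=0$ therefore give
\begin{equation}\label{EQ:gradient}
  \theta_i\Phi=\eps_i\Bigl(\sum_l\lambda_lz_l\frac{\partial P_l}{\partial T_i}
  -\sum_r\mu_r\frac{\partial G_r}{\partial T_i}\Bigr)+\text{const}.
\end{equation}
Add to \eqref{EQ:system} the $n$ equations that express $h_1,\dots,h_n$ as
coordinates of $\eps$ or by \eqref{EQ:gradient}. We obtain $n+2M+k$ equations of
degree at most $d^5$ over $\R(h)$, in equally many unknowns, with the solution
$\xi=(\eps,y,z,\mu)$.

This solution is nonsingular. To see this, consider a vector over $K$ in the
kernel of the Jacobian. Let $\partial$ be the $\R$-derivation of $K$ for which
$\partial\eps$ equals its first $n$ entries. The Jacobian of \eqref{EQ:system}
with respect to $(y,z,\mu)$ is block triangular and invertible, so the whole
vector equals $\partial\xi$. The last $n$ equations now say $\partial h=0$. Since
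$h$ is a transcendence basis of $K$, we have $\partial=0$.

The $[K:\R(h)]$ embeddings of $K$ over $\R(h)$ into an algebraic closure map
$\xi$ to distinct nonsingular solutions. By B\'ezout's inequality there are at
most $d^{5(n+2M+k)}\leq H$ of these.
\end{proof}

It matters here that one vector $\mu$ serves all $n$ derivatives. Differentiating
$n$ different functions would take $nM$ additional unknowns.

\begin{lemma}[Ratios of Determinants]\label{LE:det}
Let $w\in C$, and let $I$, $J$ be complementary subsets of $\{1,\dots,n\}$.
Assume that vectors $\beta^i\in S$ with $\tp(\beta^i)=i$, for $i\in I$, form a
basis of $w^\perp\cap\Q^n$. For $J'\subseteq\{1,\dots,n\}$ with $|J'|=|J|$ let
$\Delta(J')$ be the absolute value of the determinant of the $\beta^i$, $i\in I$,
and the $e_j$, $j\in J'$. Then $\Delta(J)>0$ and $\Delta(J')\leq H\Delta(J)$.
\end{lemma}
\begin{proof}
The matrix for $J$ is triangular with nonzero diagonal, so $\Delta(J)>0$. For
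each $i\in I$ choose $P_i\in\mathcal Q$ such that $\beta^i$ occurs in
$\log U_{P_i}$. For $\lambda$ outside finitely many hyperplanes, all $\beta^i$
occur in $\Phi=\sum_{i\in I}\lambda_i\log U_{P_i}\in A(\Gamma)$.

We introduce a second order on $\Q^n$: compare by $\langle w,\cdot\rangle$ first,
and break ties lexicographically. As $w\in C$, the nonzero rational points of
$\Gamma$ are positive in this order too. Taking the least exponent in the new
order thus defines a valuation $v$ on $L(\Gamma)$ and on its field of fractions.
That field contains $K$ by Lemma~\ref{LE:cone}.

For $i\in I$ let $\gamma^i=v(\theta_i\Phi)$. The support of $\theta_i\Phi$
consists of the exponents of $\Phi$ with nonzero $i$-th entry, and it includes
$\beta^i$. Since $\langle w,\beta^i\rangle=0$, it follows that
$\langle w,\gamma^i\rangle=0$ and that $0<\gamma^i\leq\beta^i$ lexicographically.
Hence $\tp(\gamma^i)\leq i$, with equality because $\gamma^i_i\neq0$. So the
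$\gamma^i$ form another basis of $w^\perp\cap\Q^n$. Replacing the $\beta^i$ by
the $\gamma^i$ multiplies all $\Delta(J')$ by the same positive factor. We make
this replacement.

Recall that the index of the value groups in a finite extension of valued fields
is at most the degree of the extension \citep[Chapter~3]{EP05}. In particular
$\Lambda=v(K^\times)$ contains $\Z^n$ with finite index and is a lattice. Suppose
$\Delta(J')\neq0$, and let $h$ consist of the $\theta_i\Phi$, $i\in I$, and the
$\eps_j$, $j\in J'$. Their values are linearly independent, so distinct monomials
in $h$ have distinct values. Therefore $h$ is algebraically independent, and its
values generate $v(\R(h)^\times)$. Lemma~\ref{LE:bezout} yields
\[
  1\leq\frac{\Delta(J')}{\det\Lambda}
  =[\Lambda:v(\R(h)^\times)]\leq[K:\R(h)]\leq H .
\]
This applies to $J$ as well, whence
$\Delta(J')\leq H\det\Lambda\leq H\Delta(J)$.
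\end{proof}

\begin{lemma}[Products over Disjoint Ranges]\label{LE:chain}
If $1\leq j_1<k_1<j_2<k_2<\dots<j_p<k_p\leq n$, then
$\rho^{j_1}_{k_1}\cdots\rho^{j_p}_{k_p}\leq H$.
\end{lemma}
\begin{proof}
Let $J=\{j_1,\dots,j_p\}$, let $I$ be its complement, and put $j_{p+1}=n+1$. For
a transcendental real number $\omega>0$ define $w$ recursively by
\[
  w_{j_r}=\omega^r,\qquad w_i=\varphi_i(w_1,\dots,w_{i-1})\quad(i\in I).
\]
Induction on $i$, using continuity and homogeneity of the $\varphi_i$, gives
\begin{equation}\label{EQ:limit}
  \lim_{\omega\to\infty}w_i/\omega^r=\rho^{j_r}_i\qquad\text{for }i<j_{r+1}.
\end{equation}
In particular $\varphi_{j_r}(w_1,\dots,w_{j_r-1})=o(\omega^r)$, so $w\in C$ for
large $\omega$.

For $i\in I$ choose $\beta^i\in B$ attaining the maximum in \eqref{EQ:phi}. These
$n-p$ vectors are linearly independent and orthogonal to $w$. As
$\omega,\dots,\omega^p$ are linearly independent over $\Q$, they form a basis of
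$w^\perp\cap\Q^n$. Since $B$ is finite, we can let $\omega\to\infty$ along a
sequence on which the $\beta^i$ do not change.

Modulo the span of the $\beta^i$, every $e_i$ with $i\in I$ is a combination of
earlier unit vectors. Hence there are rational $c_{rs}$, independent of $\omega$,
with
\[
  e_{k_r}\equiv\sum_{s\leq r}c_{rs}e_{j_s},\qquad\text{and so}\qquad
  w_{k_r}=\sum_{s\leq r}c_{rs}\omega^s .
\]
By \eqref{EQ:limit} we have $c_{rr}=\rho^{j_r}_{k_r}$. The matrix $(c_{rs})$ is
triangular, so that
$\Delta(\{k_1,\dots,k_p\})=c_{11}\cdots c_{pp}\,\Delta(J)$. Now apply
Lemma~\ref{LE:det}.
\end{proof}

\begin{theorem}[Sectors of Small Cost]\label{TH:main}
Let $y\in\F^M$ be triangular of degree $d\geq2$, and let
$\mathcal P\subseteq\R[T,Y]$ be a finite set of polynomials of degree at most
$d$. Then there are powers $a_2,\dots,a_n$ of $d$ with
\[
  a_2\cdots a_n\leq d^{22(n+M)},
\]
a real $\eta>0$, and a continuous map $\tilde y:\Sigma(a,\eta)\to\R^M$ such that
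$P(t,\tilde y(t))$ has the same sign as $P(\eps,y)$ for all $P\in\mathcal P$ and
all $t\in\Sigma(a,\eta)$.
\end{theorem}
\begin{proof}
Put $W_1=1$. For $i>1$ let $a_i$ be the least among $1,d,d^2,\dots$ such that
\begin{equation}\label{EQ:W}
  W_i:=a_iW_{i-1}\geq\sum_{j<i}W_j\rho^j_i .
\end{equation}
We first bound the cost $W_n$. Either $W_i=W_{i-1}$, or $W_i$ is at most $d$
times the sum in \eqref{EQ:W}. That sum is at most
$\max_{j<i}2^{i-j}W_j\rho^j_i$. In both cases there is $j<i$ with
\[
  W_i\leq(2d)^{i-j}\,W_j\max(1,\rho^j_i).
\]
Iterating from $i=n$ downwards, we find $1=i_0<i_1<\dots<i_s=n$ with
\[
  W_n\leq(2d)^{n-1}\prod_{r<s}\max\bigl(1,\rho^{i_r}_{i_{r+1}}\bigr).
\]
Omit the factors equal to $1$. Lemma~\ref{LE:chain} applies to the remaining
factors with even $r$, and also to those with odd $r$. Thus
$W_n\leq(2d)^nH^2\leq d^{22(n+M)}$.

Next we show that each vector $u^k=(0,\dots,0,W_k,\dots,W_n)$ lies in $C$. Write
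$u^k=\sum_j\nu_j\rho^j$, so that $\nu_i=u^k_i-\sum_{j<i}\nu_j\rho^j_i$. Then
$\nu_i=0$ for $i<k$. For $i\geq k$, induction using \eqref{EQ:W} and
$\rho^j_i\geq0$ gives $0\leq\nu_i\leq W_i$. Hence $u^k\in C$.

Finally put $\delta_1=\eps_1$ and $\delta_i=\eps_i/\eps_{i-1}^{a_i}$. This is a
unimodular change of exponents, and
\[
  \eps^\beta=\prod_{k=1}^n\delta_k^{\langle u^k,\beta\rangle/W_k}.
\]
For $\beta\in\Gamma$ all exponents on the right are nonnegative. By
Lemma~\ref{LE:cone} there is thus a $q$ such that every $U_P$ is a real power
series in $\delta_1^{1/q},\dots,\delta_n^{1/q}$ with constant term $1$. These
series are algebraic over $\R(\delta)$, and algebraic power series converge near
the origin \citep[Section~8.1]{BCR98}. Choose $\eta$ so small that they all
converge absolutely and are positive for $\delta\in[0,\eta]^n$.

Each $y_j$ is zero or of the form \eqref{EQ:unit}. So it can be evaluated at the
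real points $\delta\in\mathopen]0,\eta]^n$, and this defines $\tilde y$ on
$\Sigma(a,\eta)$. Evaluation respects polynomial identities. Hence
$P(t,\tilde y(t))=0$ if $P(\eps,y)=0$, and otherwise it has the sign of $c_P$.
\end{proof}

We return to rows. The \emph{test polynomials} of level $j<N$ are those in the
guard for $x_{j+1}$. The test polynomials of level $N$ are those in $\psi$. A
test polynomial of level $j$ is \emph{defined} at $t$ if the first $j$ guards
hold there. Its sign at $t$ is then its sign at the resulting values of
$x_1,\dots,x_j$.

\begin{corollary}[Sectors for Answers]\label{CO:rows}
For every formula and row with real coefficients, $N$ variables, and degree bound
$d$ there is a sector of cost at most $d^{132N}$, with all $a_i$ powers of $d$,
with the following property. At each of its points exactly the same test
polynomials are defined as at $\eps$, and they have the same signs. In
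particular, a nonstandard answer is valid on this whole sector.
\end{corollary}
\begin{proof}
Let $j$ be maximal such that the first $j$ guards hold at $\eps$. List the values
of $x_1,\dots,x_j$, and insert $z=\sqrt{g_3}$ before each value of form (a) or
(b). This tuple has length $M\leq2N$. It is triangular of degree $d+1\leq d^2$,
with defining polynomials of the forms
\[
  z^2-g_3,\quad g_4x-g_1-g_2z,\quad g_4(x\mp T_i)-g_1-g_2z,\quad
  T_ix\mp1,\quad x^\ell-x',
\]
where $x'$ is the variable preceding $x$. Apply Theorem~\ref{TH:main} with $d^2$
in place of $d$. Let $\mathcal P$ consist of the defining polynomials, the
coordinates, and the test polynomials of level at most $j$. Since all their signs
are preserved, $\tilde y(t)$ is the evaluation of the first $j$ assignments at
$t$. If $j<N$, then the next guard fails at $t$. The cost is at most
$d^{44(n+M)}\leq d^{132N}$.
\end{proof}

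The bound depends neither on the coefficients nor on the number of constraints.
For an illustration take the row $x_1=\eps_1$, $x_2=\eps_2$,
$x_3=\sqrt{x_1^2+x_2}$ and the constraint $x_1^3+x_1-x_3>0$. The terms of order
$\eps_1$ cancel, and the left hand side becomes
\[
  \eps_1^3\Bigl(1-\frac{\eps_2}{2\eps_1^4}+\frac{\eps_2^2}{8\eps_1^6}
  -\cdots\Bigr).
\]
The cone $\Gamma$ is generated by $(1,0)$ and $(-4,1)$, and $\rho^1=(1,4)$.
Indeed, the row is valid at $t$ exactly if $t_2<2t_1^4+t_1^6$, so $a_2=4$ is the
least exponent that works.

\section{Computation of Short Standard Answers}\label{SE:alg}
The algorithm computes no series. There are few sectors of small cost, and each
has a short description, so we can try them all.

We use the following case of \citet[Theorem~14.16]{BPR06}. Consider one
polynomial equation of degree at most $D\geq2$ with integer coefficients of bit
size at most $b$, with $k\geq1$ existentially quantified variables and one free
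variable. Then a quantifier-free equivalent can be computed with
$b^{O(1)}D^{O(k)}$ bit operations, and its coefficients have bit size
$bD^{O(k)}$.

\begin{theorem}[Checking and Standardizing Answers]\label{TH:alg}
Consider a formula $\psi$ with $m$ atomic subformulas and a row, with $N$
variables, degree bound $d$, and integer coefficients of bit size at most $\tau$.
With $(m\tau)^{O(1)}d^{O(N)}$ bit operations one can decide whether the row is a
nonstandard answer. In the positive case one obtains also
\begin{enumerate}[(i)]
\item a sector $\Sigma(a,2^{-\kappa})$ of cost $d^{O(N)}$, with
  $\kappa\leq\tau d^{O(N)}$, on which the row is valid;
\item values $t_i=2^{-w_i}$ with positive integers $w_i\leq\tau d^{O(N)}$ such
  that the row is valid at $(t_1,\dots,t_k,\eps_{k+1},\dots,\eps_n)$ for every
  $k=0,\dots,n$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are at most $\binom{132N+n-1}{n-1}\leq2^{133N}$ tuples $a$ of powers of $d$
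with cost at most $d^{132N}$. For each such $a$, each test polynomial $P$, and
each sign $\sigma\in\{-1,0,1\}$ consider the statement
\[
  \chi_{a,P,\sigma}(\eta):\quad
  \text{$P$ is defined and has sign $\sigma$ at some $t\in\Sigma(a,\eta)$.}
\]
All powers $t_{i-1}^{a_i}$ together are obtained by taking a $d$-th power at most
$132N$ times. We introduce a variable for each of these steps and for each square
root in the row. Then $\chi_{a,P,\sigma}$ is an existentially quantified
conjunction of $O(N)$ constraints of degree at most $d+1$ in $O(N)$ variables.
With a new variable $s$ for each constraint, rewrite $f\geq0$, $f>0$, and
$f\neq0$ as $f=s^2$, $s^2f=1$, and $sf=1$. Summing squares leaves one equation of
degree $O(d)$ and bit size $O(\tau+N\log d)$, with the single free variable
$\eta$.

Eliminate the quantifiers from all these statements. By Cauchy's root bound we
find a positive integer $\kappa\leq\tau d^{O(N)}$ such that each of them has a
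constant truth value on $\mathopen]0,2^{-\kappa}]$. These truth values can be
read off from the lowest nonzero coefficients of the output polynomials.

Call $a$ \emph{uniform} if for each $P$ at most one $\sigma$ makes
$\chi_{a,P,\sigma}(2^{-\kappa})$ true. The tuple from Corollary~\ref{CO:rows} has
this property for all small $\eta$, so it is uniform. Select any uniform $a$.
Going through the levels in increasing order, we see that either some guard fails
on all of $\Sigma(a,2^{-\kappa})$, or all guards hold there and $\psi$ has a
constant truth value. Thus the row is valid everywhere or nowhere on the sector,
and the computed signs tell us which.

Both alternatives are first-order statements over $\R$, so they carry over to
$\F$. Since $\eps$ satisfies the inequalities of every sector, we have decided
validity at $\eps$ and proved (i). For (ii) put $w_1=\kappa$ and
$w_i=a_iw_{i-1}+\kappa$. Then $w_i\leq n\kappa\,a_2\cdots a_n$, and all the
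points listed in (ii) satisfy the inequalities of $\Sigma(a,2^{-\kappa})$.
\end{proof}

Part (ii) is the invariant maintained by \citet[Theorem~5]{KSD15}: the answer is
correct after each single replacement. The replaced terms are again root
expressions. The input consists of $\psi$ and the row alone, and the intermediate
formulas of the elimination are not needed.

\begin{corollary}[Signs of Straight-Line Programs]\label{CO:slp}
Consider a straight-line program with $s$ operations $+$, $-$, $\cdot$, $/$,
$\sqrt{\ }$ on the inputs $1,\eps_1,\dots,\eps_n$. With $2^{O(n+s)}$ bit
operations one can decide whether all its steps are defined in $\F$ and, if so,
determine the sign of its result.
\end{corollary}
\begin{proof}
The program is a row with $N=n+s$, $d=2$, and $\tau=O(1)$. Apply
Theorem~\ref{TH:alg} to the formulas $x_N<0$, $x_N=0$, and $x_N>0$.
\end{proof}

\section{Lower Bounds and Examples}\label{SE:lower}
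The familiar chain of repeated powers shows that exponents linear in $N$ cannot
be avoided.

\begin{proposition}[Optimality]\label{PR:opt}
The row $x_1=\eps_1,\dots,x_N=\eps_N$ is a nonstandard answer for
\[
  0<2^\tau x_1<1\ \land\ \bigwedge_{i=2}^N0<x_i<x_{i-1}^d .
\]
Every sector on which it is valid has cost at least $d^{N-1}$, and every real
solution has $0<x_N<2^{-\tau d^{N-1}}$.
\end{proposition}
\begin{proof}
The inequality $\eta t_{i-1}^{a_i}<t_{i-1}^d$ for arbitrarily small $t_{i-1}$
forces $a_i\geq d$. The other claims are immediate.
\end{proof}

Now consider procedures that give positive rational values to
$\eps_1,\eps_2,\dots$ in this order. A value is \emph{admissible} if the row
stays valid while the later symbols remain infinitesimal. A procedure is
\emph{eager} if it always chooses an admissible value, and chooses $1$ whenever
$1$ is admissible. One example is \emph{halving}, which takes the first
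admissible value among $1,\frac12,\frac14,\dots$

\begin{theorem}[The Price of Eager Choices]\label{TH:eager}
For all $d\geq2$ and $k\geq1$ there are a formula and a nonstandard answer, with
$N=4k+1$ variables, degree bound $d$, and integer coefficients of bounded size,
on which every eager procedure chooses some value at most $2^{-d^{2k^2}}$.
Conversely, on every nonstandard answer as in Theorem~\ref{TH:alg}, halving
produces values of bit size $\tau d^{O(nN)}$.
\end{theorem}
\begin{proof}
The variables are $v_1,f_1,\dots,v_k,f_k,z_0,\dots,z_{2k}$, in this order. With
the constants $v_0=\frac12$ and $f_0=1$ the row is
\[
  v_i=\eps_{2i-1},\qquad f_i=\eps_{2i},\qquad
  z_0=\sum_{i=1}^k(f_{i-1}-f_i)v_{i-1},\qquad z_l=z_{l-1}^d .
\]
The formula is the conjunction of the equations for $z_0,\dots,z_{2k}$, the
constraints $v_i>0$ and $f_i>0$, and
\begin{equation}\label{EQ:flags}
  \bigwedge_{i=1}^k(f_i=1\lor v_i<z_{2k}).
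\end{equation}
Put $D=d^{2k}$, so that $z_{2k}=z_0^D$.

Suppose that $v_1,\dots,v_{i-1}$ have positive real values, that
$f_1=\dots=f_{i-1}=1$, and that all later symbols are infinitesimal. Then $z_0$
differs from $v_{i-1}$ by an infinitesimal. Hence $v_j<z_{2k}$ for all $j\geq i$,
and the row is valid. For $i=1$ this shows that it is a nonstandard answer. For
$i>1$ it shows that $1$ is admissible for $f_{i-1}$. By induction, an eager
procedure passes through such a state for every $i\leq k$.

When it next gives a real value to $v_i$, the difference $z_0-v_{i-1}$ is still
infinitesimal, and $f_i\neq1$. So \eqref{EQ:flags} forces $v_i\leq v_{i-1}^D$. It
follows that $v_k\leq2^{-D^k}=2^{-d^{2k^2}}$.

For the converse, let $\tau'$ bound the bit size of the coefficients before some
step of halving. By Theorem~\ref{TH:alg}, applied to the current row, some
$2^{-w}$ with $w\leq\tau'd^{O(N)}$ is admissible. So each of the $n$ steps
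multiplies the bit size by at most $d^{O(N)}$.
\end{proof}

For a test point $0-\eps_i$, \citet{KSD15} take the lower end of an isolating
interval of $0$ after suitable refinement. In their worked example that interval
is initially $\mathopen]-1,1\mathclose[$. With this choice, and with refinement
only when needed, their procedure is eager on our example after the signs of the
$v_i$ and $f_i$ are reversed. It then produces $d^{\Omega(N^2)}$ bits, where
Theorem~\ref{TH:alg} produces $d^{O(N)}$. The row satisfies the hypotheses of
their Corollary~7, and each test point comes from a constraint that is linear in
the variable concerned. The intermediate formulas are not quadratic, however, so
the example does not address runs that are quadratic throughout.

The same construction shows why the parameters have to be fixed first.

\begin{proposition}[No Small Cost for Unfixed Parameters]\label{PR:param}
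For all $d\geq2$ and $k\geq1$ there are a formula and a row with $k$ parameters,
$3k+1$ variables, and degree bound $d$, with the following property. Suppose that
one tuple $a$ gives a sector of validity for all parameter values at which the
row is a nonstandard answer, where $\eta$ may depend on these values. Then $a$
has cost at least $d^{2k(k-1)}$.
\end{proposition}
\begin{proof}
In the previous example regard the $f_i$ as parameters, drop the constraints
$f_i>0$, and put $v_i=\eps_i$. Let $i\geq2$. For $f_1=\dots=f_{i-1}=1$ and
$f_i=\dots=f_k=0$ we have $z_0=v_{i-1}$, and \eqref{EQ:flags} says that
$v_j<v_{i-1}^D$ for all $j\geq i$. This holds at $\eps$, and it holds on a sector
only if $a_i\geq D$.
\end{proof}

\section{Conclusions and Future Work}\label{SE:concl}
For fixed parameters, every nonstandard answer is valid on a sector of cost
$d^{O(N)}$, where $d$ bounds the degrees in both the formula and the answer. For
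integer coefficients this gives standard values of optimal worst-case size, up to
the constant in the exponent, and a faster correctness test. Eager choices lose a
factor of order $N$ in the exponent, and so do exponents chosen before the
parameters.

Our results are worst-case bounds. We have not optimized the constants or
implemented the algorithm, and a practical version should find the exponents
without enumeration. We also do not know whether Theorem~\ref{TH:main} extends to
witnesses that are not triangular of small degree. Specifically, if an
existential formula of degree $d$ with $M$ quantified variables holds at $\eps$,
must it hold on a sector of cost $d^{O(n+M)}$?

\end{document}
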